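# On the optimality of real canonical blocks in double preconditioning of interval parametric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double preconditioning of a one-parameter interval matrix leads to minimizing $\rho(|RNR^{-1}|)$ over real nonsingular matrices $R$. Skalna and Hladík proved that no such $R$ improves a block $\left(\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right)$ of the real canonical form. We derive their result in a few lines from the quadratic formula. The proof does not use the entries of $R$, needs no normalization and no Perron–Frobenius theory, and identifies all optimal preconditioners of the block. A separate trace argument extends the optimality to real matrices of any order whose spectrum is a single complex conjugate pair. For general spectra this extension fails.

**Keywords:** interval parametric matrix · double preconditioning · strong regularity · spectral radius

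## 1 Introduction

Methods for enclosing the solutions of a linear system with uncertain parameters usually precondition the system and then replace its matrix by an interval matrix. They succeed only if this interval matrix contains no singular matrix. It is therefore useful to know when a preconditioner cannot be improved.

Consider the parametric matrix

$$
A(p)=I_n+pN,\qquad p\in[-1,1], \tag{1}
$$

where $N\in\mathbb R^{n\times n}$. Any matrix that depends affinely on one interval parameter and has a nonsingular midpoint can be brought to this form.

### 1.1 Intervals and notation

All matrices, including preconditioners, are real. Absolute values and inequalities are entrywise, and $\rho$ denotes the spectral radius. For $\Delta\geqslant0$, the interval matrix $C+\Delta[-1,1]$ consists of all $C+E$ with $|E|\leqslant\Delta$. It is *regular* if all its members are nonsingular. The *interval hull* of a bounded set of matrices is the smallest interval matrix containing it. We write

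$$
B(c,s)=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad c,s\in\mathbb R .
$$

We recall two standard facts [1]. Neither is needed in the proofs of Propositions 1 and 2.

- **(F1)** If $|E|\leqslant\Delta$, then $\rho(E)\leqslant\rho(\Delta)$. Moreover, $\rho(\Delta)$ is an eigenvalue of $\Delta$.
- **(F2)** Every real matrix is similar over $\mathbb R$ to its real Jordan form. This form is block upper triangular. Its diagonal blocks are the real eigenvalues and the matrices $B(c,s)$ for the nonreal pairs $c\pm is$.

By (F1), $I_n+\Delta[-1,1]$ is regular if and only if $\rho(\Delta)<1$. Indeed, if $\rho(\Delta)\geqslant1$, it contains the singular matrix $I_n-\Delta/\rho(\Delta)$.

### 1.2 Preconditioning

Skalna and Hladík [2] proposed to precondition from both sides. In their sense, (1) is *strongly regular* if, for some nonsingular $R$, the hull

$$
\operatorname{hull}\{RA(p)R^{-1}\mid p\in[-1,1]\}=I_n+|RNR^{-1}|\,[-1,1]
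$$

is regular, that is, if $\rho(|RNR^{-1}|)<1$.

Their paper labels no statement as a theorem. We take its main theoretical result to be the optimality of the canonical blocks [2, Prop. 7],

$$
\rho(|B|)\leqslant\rho(|RBR^{-1}|)\quad\text{for } B=B(c,s)\text{ and every nonsingular }R, \tag{2}
$$

together with the sharp bound $\rho(|B|)\leqslant\sqrt2\,\rho(B)$ [2, Prop. 6]. Their proof of (2) normalizes $B$ and $R$, multiplies out $RBR^{-1}$, and passes to an auxiliary matrix by (F1). It then locates the eigenvalues of that matrix and reaches a contradiction by expanding a determinant of degree four in the entries of $R$.

Related results are known in control theory. The region $|c|+|s|\leqslant1$ occurs in the work of Bitsoris [3] on invariant polyhedra. Sun, Anderson and Chen [4] parametrized the similarity class of $B(c,s)$, $s\neq0$, and showed that it contains a diagonally dominant matrix exactly when $|c|\geqslant|s|$. Kuang and Lin [5, Thm. 3] proved a closely related statement for logarithmic norms by comparing traces and determinants. These last two papers are the closest to our argument, and the idea of describing the transformed matrix without reference to $R$ is already present in them (see Remark 1).

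This note contains:

- a direct proof of (2) with its equality case, and a one-line proof of the $\sqrt2$ bound;
- an exact criterion for strong regularity of (1) when $n=2$;
- an extension of (2) to matrices of any order with a single conjugate pair of eigenvalues.

## 2 Double preconditioning

The motivation in [2] is that two preconditioners can succeed where one fails. The following variant of [2, Ex. 1] shows this against every one-sided preconditioner, not only the midpoint inverse.

**Example 1.** Let $a=(1,1)^T$, $b=(1,-1)^T$ and $N=\alpha ab^T$ with $\alpha\geqslant\frac12$. For any $C\in\mathbb R^{2\times2}$, the hulls of $CA(p)$ and $A(p)C$ are

$$
C+\alpha|Ca|\,|b|^T[-1,1]\qquad\text{and}\qquad C+\alpha|a|\,|b^TC|\,[-1,1].
$$

Since $|a|=|b|$, they contain $C(I_2-\frac12aa^T)$ and $(I_2-\frac12bb^T)C$, respectively. Both of these matrices are singular. On the other hand,

$$
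R=\begin{pmatrix}1&0\\-1&1\end{pmatrix}\quad\text{gives}\quad RA(p)R^{-1}=\begin{pmatrix}1&-\alpha p\\0&1\end{pmatrix},
$$

whose hull is regular for every $\alpha$.

**A single block.** A block of size one is unchanged by similarity, so only blocks of size two need attention. For $M=(m_{ij})\in\mathbb R^{2\times2}$, the quadratic formula gives

$$
\rho(|M|)=\frac{|m_{11}|+|m_{22}|}{2}+\sqrt{\Big(\frac{|m_{11}|-|m_{22}|}{2}\Big)^2+|m_{12}m_{21}|}. \tag{3}
$$

**Proposition 1.** *For $B=B(c,s)$ we have $\rho(|B|)=|c|+|s|\leqslant\sqrt2\,\rho(B)$, with equality if and only if $|c|=|s|$.*

*Proof.* The value of $\rho(|B|)$ is read off from (3). Since $\rho(B)^2=c^2+s^2$, we have $2\rho(B)^2-\rho(|B|)^2=(|c|-|s|)^2$. ∎

**Proposition 2 (main result).** *For $B=B(c,s)$ and every nonsingular $R\in\mathbb R^{2\times2}$ we have $\rho(|RBR^{-1}|)\geqslant\rho(|B|)$.*

*Proof.* The matrix $RBR^{-1}$ has trace $2c$ and determinant $c^2+s^2$, so

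$$
RBR^{-1}=\begin{pmatrix}c+t&u\\v&c-t\end{pmatrix}\quad\text{with}\quad -uv=s^2+t^2 .
$$

Dropping the square under the root in (3), we obtain

$$
\rho(|RBR^{-1}|)\geqslant\frac{|c+t|+|c-t|}{2}+\sqrt{s^2+t^2}\geqslant|c|+|s|=\rho(|B|).\qquad∎
$$

The last inequality is strict for $t\neq0$, while for $t=0$ formula (3) gives exactly $|c|+|s|$. Hence $R$ is optimal if and only if the two diagonal entries of $RBR^{-1}$ are equal.

**Remark 1.** Inequality (2) can also be deduced from [4] or [5]. For $s\neq0$, one reduces to $c\geqslant0$, rescales $M=RBR^{-1}$ by a positive Perron vector of $|M|$, and applies the cited result to the rescaled matrix $M-\rho(|M|)I_2$. That route needs a sign reduction, the Perron–Frobenius theorem and a shift, in addition to the proof of the cited result. Formula (3) removes these steps, because its two summands bound $|c|$ and $|s|$ separately.

**Remark 2.** The restriction to real $R$ is necessary. A complex similarity diagonalizes $B$ and attains the value $\sqrt{c^2+s^2}$.

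Proposition 2 settles the case of order two with one parameter.

**Proposition 3.** *For $n=2$, the matrix (1) is strongly regular if and only if every eigenvalue $\lambda$ of $N$ satisfies $|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|<1$.*

*Proof.* If the eigenvalues are real, then $\rho(|RNR^{-1}|)\geqslant\rho(N)$ by (F1), and the triangular form in (F2) attains this bound. Otherwise $N$ is similar to $B(c,s)$, where $c\pm is$ are its eigenvalues. The minimum of $\rho(|RNR^{-1}|)$ is then $|c|+|s|$ by Propositions 1 and 2. ∎

## 3 Double preconditioning of larger matrices

**Repeated blocks.** Proposition 2 does not cover preconditioners that mix several blocks. For these we replace the determinant by the trace of the square. We use the observation that diagonal dominance makes this trace nonnegative, which is known from the stability theory of $P$-matrices [6, 7].

**Proposition 4.** *Let $M\in\mathbb R^{n\times n}$, $c=\frac1n\operatorname{tr}M$ and $\delta=c^2-\frac1n\operatorname{tr}M^2$. If $\delta\geqslant0$, then $\rho(|M|)\geqslant|c|+\sqrt\delta$.*

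*Proof.* Replacing $M$ by $-M$ if necessary, assume $c\geqslant0$. Fix $r>\rho(|M|)$ and let $e$ be the vector of ones. The vector $x=\sum_{k\geqslant0}r^{-k}|M|^ke$ is positive and satisfies $|M|x=r(x-e)<rx$. Put $X=\operatorname{diag}(x)$. Every absolute row sum of $X^{-1}MX$ is less than $r$. Thus $r>c$, and the matrix $Q=rI_n-X^{-1}MX$ satisfies $q_{ii}>\sum_{j\neq i}|q_{ij}|$ for all $i$. Since $q_{ij}q_{ji}\geqslant-\frac12(q_{ij}^2+q_{ji}^2)$,

$$
n\big((r-c)^2-\delta\big)=\operatorname{tr}Q^2\geqslant\sum_i\Big(q_{ii}^2-\sum_{j\neq i}q_{ij}^2\Big)\geqslant0 .
$$

Therefore $r\geqslant c+\sqrt\delta$, and we let $r$ decrease to $\rho(|M|)$. ∎

**Proposition 5.** *Suppose that the only eigenvalues of $N\in\mathbb R^{n\times n}$ are $c\pm is$, where $s\neq0$. Then, whatever the Jordan structure of $N$,*

$$
\min_R\rho(|RNR^{-1}|)=|c|+|s|,
$$

*and the real Jordan form attains the minimum.*

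*Proof.* Both eigenvalues have multiplicity $n/2$. Hence every $M=RNR^{-1}$ has $\operatorname{tr}M=nc$ and $\operatorname{tr}M^2=n(c^2-s^2)$, and Proposition 4 applies with $\delta=s^2$. If $J$ is the real Jordan form, then $|J|$ is block triangular with diagonal blocks $|B(c,s)|$. So $\rho(|J|)=|c|+|s|$. ∎

**Different blocks.** Let $N$ be arbitrary and let $J$ be its real Jordan form. By (F1), (F2) and Proposition 1,

$$
\rho(|J|)\leqslant\sqrt2\,\rho(N)\leqslant\sqrt2\,\rho(|RNR^{-1}|)\quad\text{for every nonsingular }R .
$$

The next example shows that the factor $\sqrt2$ cannot be reduced. In particular, Proposition 5 needs an assumption on the spectrum.

**Example 2.** Let $N$ be the companion matrix of $\lambda^4+1$. Then $|N|$ is a permutation matrix, so $\rho(|N|)=1$. The eigenvalues of $N$ are $(\pm1\pm i)/\sqrt2$, so $\rho(|J|)=\sqrt2$. Each block of $J$ is optimal on its own, yet $J$ is not optimal.

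## 4 Conclusions

The optimality of a real canonical block follows from its trace, its determinant and the quadratic formula. For one-parameter matrices of order two, this gives an exact test of strong regularity. In higher order, the real Jordan form is optimal when the spectrum is a single conjugate pair, and it is always within a factor $\sqrt2$ of the optimum. We have not determined the best preconditioner for general spectra or for several parameters, and we make no claim about the numerical comparisons of enclosures in [2].
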